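# Deterministic Approximation Algorithms with a Near-Optimal Exponent for the Uncertain Constrained *k*-Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Approximation schemes for the uncertain constrained $k$-means problem output a collection of candidate center sets, one of which is a $(1+\epsilon)$-approximation. The randomized scheme of Lu, Tang, Xing and Tang takes time $O(4^k(13231ek/\epsilon^2)^{6k/\epsilon}nd/\epsilon)$. For every constant $\gamma>4/9$, we give a deterministic algorithm that outputs $2^{O(k/\epsilon)}k^{\gamma k/\epsilon+O(k)}$ candidate sets. The same collection serves all constraints. Apart from writing the output, the algorithm takes time $\mathrm{poly}(n,d)\,k^{O(1/\epsilon)}$, and a randomized variant takes time $O(ndk)+d\,k^{O(1/\epsilon)}$. We also prove that $4/9$ cannot be replaced by a constant below $1/e$, even with randomization. The upper bound rests on a variable-length code for cluster centers, whose existence we prove by stochastic localization.

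**Keywords:** uncertain constrained $k$-means; deterministic algorithms; candidate centers; stochastic localization

## 1. Introduction

In the $k$-means problem, $n$ points of $\mathbb R^d$ are divided into $k$ clusters so as to minimize the sum of squared distances to the cluster centroids. Side conditions, such as capacities or color constraints, can force the best feasible partition to be far from a Voronoi partition. Ding and Xu [1] proposed a common approach to such problems. One first generates candidate center sets without reading the constraints, and then finds the best feasible assignment for each candidate. The number of candidates governs the running time.

Bhattacharya, Jaiswal and Kumar [2] obtained $(k/\epsilon)^{O(k/\epsilon)}$ candidates and proved a lower bound of $2^{\tilde\Omega(k/\sqrt\epsilon)}$. Feng, Hu, Huang and Wang [3] reduced the constants in the upper bound. Goyal, Jaiswal and Kumar [4] showed that one round of sampling around a constant-factor solution suffices. Lu, Tang, Xing and Tang [5] introduced the uncertain problem, in which the points are random variables. Their main theorem gives running time $O(4^k(13231ek/\epsilon^2)^{6k/\epsilon}nd/\epsilon)$, and their analysis gives success probability $12^{-k}$.

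All these algorithms are randomized. For unconstrained $k$-means in high dimension, the best deterministic bound we know of is $2^{k^2/\epsilon^{O(1)}}\mathrm{poly}(n,d)$, up to logarithms in the exponent [6]. Conditional lower bounds exclude time $2^{(k/\epsilon)^{1-\Omega(1)}}\mathrm{poly}(n,d)$ [7,8].

We improve the main theorem of [5] in two ways. First, we remove the randomness: our collection always contains a $(1+\epsilon)$-approximation for every partition, and its size is independent of $n$ and $d$. In particular, ordinary $k$-means has a deterministic approximation scheme with running time $k^{O(k/\epsilon)}\mathrm{poly}(n,d)$. Second, we nearly determine the constant in the exponent. As $k\to\infty$ and $\epsilon\to0$, at any relative rate, the optimal number of candidates lies between
$$k^{(1/e-o(1))k/\epsilon}\qquad\text{and}\qquad k^{(4/9+o(1))k/\epsilon}$$
(Theorems 3 and 4). The two constants differ by a factor less than $1.21$. The corresponding constant in [5] is at least $6$.

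Section 2 fixes notation and lists the known results that we use. Section 3 explains the method and the origin of its ingredients. Section 4 describes the algorithm. Section 5 proves its correctness, its time bound and the lower bound. Section 6 states what remains open.

## 2. Preliminaries

Throughout, $k\ge2$, $\epsilon\in(0,1]$, and $\mathcal X$ is a set of $n$ random variables in $\mathbb R^d$ with finite second moments. Constant variables are allowed. The input consists of the means $\mu_X=\mathbb EX$, which the algorithm of [5] also needs in order to form centroids. Arithmetic on reals, including roots, exponentials, logarithms and rounding, has unit cost.

**Definition 1.** *For a nonempty $\mathcal Y\subseteq\mathcal X$ and $q\in\mathbb R^d$, let*
$$f_2(q,\mathcal Y)=\sum_{X\in\mathcal Y}\mathbb E\|X-q\|^2,\qquad c(\mathcal Y)=\frac1{|\mathcal Y|}\sum_{X\in\mathcal Y}\mu_X,\qquad \Delta(\mathcal Y)=\sum_{X\in\mathcal Y}\|\mu_X-c(\mathcal Y)\|^2 .$$

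**Definition 2** ([5])**.** *A partition $\mathbb X=\{\mathcal X_1,\dots,\mathcal X_k\}$ of $\mathcal X$ has $\mathrm{cost}(\mathbb X)=\sum_jf_2(c(\mathcal X_j),\mathcal X_j)$. The uncertain constrained $k$-means problem asks for a cheapest partition satisfying a list $\mathbb L$ of constraints. Centers $c_1,\dots,c_k$ are a $(1+\epsilon)$-approximation for $\mathbb X$ if, in some order, $\sum_jf_2(c_j,\mathcal X_j)\le(1+\epsilon)\,\mathrm{cost}(\mathbb X)$.*

Let $\mathrm{opt}$ be the optimal unconstrained $k$-means cost of the points $\mu_X$.

**Lemma 1.** *We have $f_2(q,\mathcal Y)=f_2(c(\mathcal Y),\mathcal Y)+|\mathcal Y|\,\|q-c(\mathcal Y)\|^2$. Every partition satisfies $\mathrm{opt}\le\sum_j\Delta(\mathcal X_j)\le\mathrm{cost}(\mathbb X)$.*

**Proof.** Expanding the squares gives $f_2(q,\mathcal Y)=\sum_{X\in\mathcal Y}\mathbb E\|X-\mu_X\|^2+\Delta(\mathcal Y)+|\mathcal Y|\,\|q-c(\mathcal Y)\|^2$. Both claims follow. □

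**Theorem 1** ([9,10])**.** *There is an absolute constant $\alpha\ge1$ such that a set $B$ of at most $\alpha k$ points with $\sum_X\min_{b\in B}\|\mu_X-b\|^2\le\alpha\cdot\mathrm{opt}$ can be found deterministically in polynomial time. In time $O(ndk)$, a randomized algorithm finds at most $\alpha k$ points that satisfy this bound with probability at least $0.99$.*

**Theorem 2** ([11])**.** *For weighted set cover on $N$ elements, the greedy algorithm finds a cover whose price is at most $1+\ln N$ times the price of any fractional cover.*

The next lemma is a variant of the core-set argument for enclosing balls [12].

**Lemma 2.** *Let $\mathcal B$ be a finite nonempty family of closed balls and let $\eta>0$. Let $\mathcal C$ be the set of points obtained from the center of a ball of $\mathcal B$ by at most $\eta^{-2}$ successive projections onto balls of $\mathcal B$. There is a measurable map $\phi:\mathbb R^d\to\mathcal C$ such that $\|\phi(z)-x\|\le(1+\eta)r$ whenever a ball of $\mathcal B$ with center $x$ and radius $r$ contains $z$.*

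**Proof.** Consider only the balls that contain $z$. If there are none, choose a fixed point of $\mathcal C$. Otherwise start at the center of a smallest one, of radius $r_0$. If $r_0=0$ we are done. While the current point violates the condition for some ball, project it onto that ball.

Each projection moves the point by more than $\eta r_0$. The ball is convex and contains $z$, so the squared distance to $z$ drops by more than $\eta^2r_0^2$. It was at most $r_0^2$ initially, so there are at most $\eta^{-2}$ steps. With a fixed rule for ties, the result depends only on which balls contain $z$. □

## 3. Overview of Our Method

The algorithms in [2–5] estimate a centroid by a sample mean, following Inaba, Katoh and Imai [13]. If a cluster has variance $V$, then $t$ samples give expected squared error $V/t$. Guessing which samples lie in the cluster costs a factor of about $k$ per sample. This reasoning does not go below $k^{k/\epsilon}$ candidates.

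We first perturb the sampling distribution by Eldan's stochastic localization [14]. While the mean of the perturbed distribution is far from the desired centroid, a potential that measures the ease of sampling from the cluster increases in expectation. Once the mean is close, it is a useful estimate in its own right, and we combine it with a short sample. Localization and the related Gaussian channel have been used for low-entropy decompositions [15,16] and for metric entropy and rate–distortion bounds [17,18].

The result is a bound on a weighted sum of the description length of a center and its squared error. It does not say how the sum is split between the two. We therefore give the centers descriptions of different lengths and balance the errors across clusters. The output consists of all $k$-tuples of small total length.

The algorithm never simulates the random process. The process only certifies that a set cover instance has a cheap fractional solution, and the greedy algorithm then finds the code. To build this instance, we use $D^2$-sampling with the points of $B$ as proxies [2,4], an unbiased rescaling as in matrix sparsification [19], pairwise independent samples [20], and a greedy selection of disjoint balls in the style of [21].

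## 4. Our Algorithm codeMeans

Fix a constant $\eta\in(0,1/100]$. Up to and including Section 5.4, constants in $O(\cdot)$ may depend on $\eta$. Set
$$\Lambda_0=\lceil\alpha k/\eta\rceil,\quad \Lambda=8\Lambda_0,\quad \delta=\eta\sqrt\epsilon,\quad \zeta=\delta^2/6,\quad m=\lceil 34/(\eta\delta^2)\rceil,\quad M=\Lambda m,$$
$$\epsilon_1=(1-11\eta)^2\epsilon,\qquad A=\tfrac43\sqrt{1+\ln(2\Lambda)},\qquad F(h)=Ah+\ln(22M^5h^3).$$
Let $H$ be the least positive integer such that
$$A\sqrt k\,H+kE_0<\epsilon_1H^2,\qquad\text{where } E_0=A+\ln(22M^5H^3). \tag{1}$$
Then $H=O(A\sqrt k/\epsilon)$ and $E_0=O(\ln(k/\epsilon))$. The length budget is
$$\mathcal L=\frac{A^2k}{4\epsilon_1}+kE_0+F(H). \tag{2}$$

**Thresholds.** Take $B$ from Theorem 1. Write $\mu_X=b_X+r_X$, where $b_X$ is a point of $B$ nearest to $\mu_X$. Put $R=\sum_X\|r_X\|^2$ and $\omega=R/\Lambda_0$. For integers $0\le i\le\log_2n$, let $\rho_i=\omega/2^i$.

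Call $i$ *active* if the values $\|r_X\|^2$ lying in $(\zeta\rho_i,\rho_i]$ sum to more than $\zeta\omega$. Let $\mathcal R=\{0\}\cup\{\rho_i: i\text{ active}\}$. Each value lies in at most $1+\log_2(1/\zeta)$ of these intervals, so
$$|\mathcal R|\le1+(1+\log_2(1/\zeta))\Lambda_0/\zeta=(k/\epsilon)^{O(1)}.$$
Put $p=\eta/(4|\mathcal R|)$.

**Tables.** Let $n'=\max(n,M)$ and choose a prime $P\in[4n',8n']$. For $\rho\in\mathcal R$, let $q_X=\min(1,\|r_X\|^2/\rho)$, with $q_X=1$ if $\rho=0$. The table $T_\rho$, indexed by $\mathbb Z_P$, contains:

- $\lceil n'\|r_X\|^2/R\rceil$ copies of $b_X+r_X/q_X$, for each $X$ with $r_X\ne0$;
- $\lceil n'/|B|\rceil$ copies of each point of $B$.

These fill at most $4n'$ entries. The remaining entries hold any point of $B$.

**Seeds.** A *seed* is a triple $(\rho,u,w)\in\mathcal R\times\mathbb Z_P^2$. Its sample is $a_i=T_\rho[u+iw]$ for $1\le i\le M$. An index set $J\subseteq\{1,\dots,M\}$ is *admissible* if $m/2\le|J|\le2m$. Its mean and variance are
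$$x_J=\frac1{|J|}\sum_{i\in J}a_i,\qquad V_J=\frac1{|J|}\sum_{i\in J}\|a_i-x_J\|^2.$$
In the deterministic version, $\Omega$ is the set of all seeds. In the randomized version, $B$ is computed by the randomized algorithm of Theorem 1, and $\Omega$ is a multiset of $\lceil4\ln(100k)/p\rceil$ independent uniform seeds.

**Algorithm 1: codeMeans$(\mathcal X,k,\epsilon)$**

1. Compute $B$, $\mathcal R$ and $\Omega$. Compute $(x_J,V_J)$ for every seed in $\Omega$ and every admissible $J$.
2. For each mean $x$ found in step 1, compute the least number $v(x)\ge0$ such that at least $p|\Omega|$ seeds have an admissible $J$ with $V_J\le v(x)$ and $\|x_J-x\|\le2\delta\sqrt{v(x)}$.
3. Start with $S=\emptyset$ and scan these means in nondecreasing order of $v$. Add $x$ to $S$ unless $S$ already has a point within distance $4\delta\sqrt{v(x)}$ of $x$.
4. For $x\in S$ and integers $1\le h\le H$ and $0\le\ell\le F(h)$, let $\mathcal B(x,h,\ell)$ be the closed ball with center $x$ and radius
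$$r(x,h,\ell)=\sqrt{v(x)}\left(\frac{\sqrt{F(h)-\ell}}{h}+2\delta\right).$$
Form the set $\mathcal C$ of Lemma 2 for these balls.
5. A *codeword* is a pair $(c,\ell)$, where $c\in\mathcal C$ and the *length* $\ell$ is an integer in $[0,F(H)]$. Its price is $e^{-\ell}$. It covers $(x,h)$ if $\ell\le F(h)$ and $\|c-x\|\le(1+\eta)r(x,h,\ell)$. Greedily compute a set $\mathcal K$ of codewords that covers $S\times\{1,\dots,H\}$.
6. Output the collection $U$ of all $(c_1,\dots,c_k)$ for which there are $(c_j,\ell_j)\in\mathcal K$ with $\sum_j\ell_j\le\mathcal L$.

## 5. Analysis of Our Algorithm codeMeans

For a nonempty $\mathcal Y\subseteq\mathcal X$, put
$$V(\mathcal Y)=(1+3\eta)\frac{\Delta(\mathcal Y)+2\omega}{|\mathcal Y|}.$$
A seed is *good* for $\mathcal Y$ if it has an admissible $J$ with $V_J\le V(\mathcal Y)$ and $\|x_J-c(\mathcal Y)\|\le\delta\sqrt{V(\mathcal Y)}$. The cluster $\mathcal Y$ is *represented* if at least $p|\Omega|$ seeds of $\Omega$ are good for it. Correctness rests on the following lemma, which is proved in Section 5.3.

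**Lemma 3.** *If $R\le\alpha\cdot\mathrm{opt}$ and every cluster of $\mathbb X$ is represented, then $U$ contains a $(1+\epsilon)$-approximation for $\mathbb X$.*

### 5.1. Analysis of the Seeds

Let $\pi_\rho$ be the distribution of a uniformly chosen entry of $T_\rho$.

**Lemma 4.** *Let $\mathcal Y\ne\emptyset$ and $V_0=(1+3\zeta)(\Delta(\mathcal Y)+2\omega)/|\mathcal Y|$. There are $\rho\in\mathcal R$ and a probability distribution $\nu\le\Lambda\pi_\rho$, with mean $x'$, such that*
$$\mathbb E_{a\sim\nu}\|a-x'\|^2\le V_0,\qquad\|x'-c(\mathcal Y)\|\le\tfrac12\delta\sqrt{V_0}.$$

**Proof.** Choose $i$ with $2^i\le|\mathcal Y|<2^{i+1}$. Under $\Lambda\pi_\rho$, the entries belonging to a variable $X$ with $r_X\neq0$ have mass at least $\|r_X\|^2/\omega$. Those belonging to a point of $B$ have mass at least $\Lambda_0/|B|\ge1$. In both cases below, we draw $X$ uniformly from $\mathcal Y$ and let $\nu$ be the law of the output.

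Suppose $i$ is active, and take $\rho=\rho_i$. Output $b_X+r_X/q_X$ with probability $q_X$, and $b_X$ otherwise. Since $q_X/|\mathcal Y|\le\|r_X\|^2/\omega$, we have $\nu\le\Lambda\pi_\rho$. Given $X$, the output has mean $\mu_X$ and variance at most $\rho_i\le2\omega/|\mathcal Y|$. Thus $x'=c(\mathcal Y)$, and the variance of $\nu$ is at most $V_0$.

Suppose $i$ is not active, and take $\rho=0$. Output $\mu_X$ if $\|r_X\|^2>\rho_i$, and $b_X$ otherwise. In the first case $1/|\mathcal Y|\le\|r_X\|^2/\omega$, so again $\nu\le\Lambda\pi_\rho$. The total squared displacement of the points $\mu_X$ is at most $\zeta\omega+|\mathcal Y|\zeta\rho_i\le3\zeta\omega$. Hence
$$\|x'-c(\mathcal Y)\|^2\le3\zeta\omega/|\mathcal Y|\le\delta^2V_0/4.$$
By the triangle and Cauchy–Schwarz inequalities, the variance of $\nu$ is at most $(\sqrt{\Delta(\mathcal Y)}+\sqrt{3\zeta\omega})^2/|\mathcal Y|\le V_0$. □

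**Lemma 5.** *For each nonempty $\mathcal Y$, at least a fraction $2p$ of all seeds are good. In the deterministic version, every cluster is therefore represented. In the randomized version, all clusters of any fixed partition are represented with probability at least $0.99$.*

**Proof.** Fix $\rho$ and $\nu$ from Lemma 4, and choose $u,w$ uniformly. Then $a_1,\dots,a_M$ are pairwise independent with law $\pi_\rho$. Using independent coins, put $i$ in $J$ with probability $\nu(a_i)/(\Lambda\pi_\rho(a_i))$. Then $\mathbb E|J|=m$, and pairwise independence gives
$$\operatorname{Var}|J|\le m,\qquad \mathbb E\Big\|\sum_{i\in J}(a_i-x')\Big\|^2=\mathbb E\sum_{i\in J}\|a_i-x'\|^2\le mV_0 .$$
By Markov's inequality, $\sum_{i\in J}\|a_i-x'\|^2\le mV_0/(1-\eta)$ with probability at least $\eta$. By Chebyshev's inequality, the two conditions
$$\big||J|-m\big|\le\eta m,\qquad\Big\|\sum_{i\in J}(a_i-x')\Big\|\le\tfrac14\delta m\sqrt{V_0}$$
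fail with total probability at most $1/(\eta^2m)+16/(\delta^2m)\le\eta/2$.

All three conditions thus hold with probability at least $\eta/2$. When they do, $J$ is admissible, $V_J\le V_0/(1-\eta)^2\le V(\mathcal Y)$, and $\|x_J-c(\mathcal Y)\|\le\delta\sqrt{V_0}$. The fraction of good seeds is therefore at least $\eta/(2|\mathcal R|)=2p$.

In the randomized version, the Chernoff bound shows that a fixed cluster is unrepresented with probability at most $e^{-p|\Omega|/4}\le1/(100k)$. A union bound finishes the proof. □

**Lemma 6.** *We have $|S|\le(e\Lambda/2)^{2m}/p=k^{O(1/\epsilon)}$. For every represented $\mathcal Y$, some $x\in S$ satisfies $v(x)\le V(\mathcal Y)$ and $\|x-c(\mathcal Y)\|\le5\delta\sqrt{V(\mathcal Y)}$.*

**Proof.** By step 3, the balls with centers $x\in S$ and radii $2\delta\sqrt{v(x)}$ are disjoint. Each contains admissible means from at least $p|\Omega|$ seeds. A seed has at most $(eM/2m)^{2m}$ admissible sets. This gives the bound on $|S|$.

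Let $x_0$ be the mean supplied by one good seed. The mean supplied by any good seed lies within $2\delta\sqrt{V(\mathcal Y)}$ of $x_0$, so $v(x_0)\le V(\mathcal Y)$. Step 3 provides $x\in S$ with $v(x)\le v(x_0)$ and $\|x-x_0\|\le4\delta\sqrt{v(x_0)}$. □

### 5.2. Analysis of the Code

The next lemma is the source of the constant $4/9$.

**Lemma 7.** *For any $a_1,\dots,a_M\in\mathbb R^d$ and any integer $h\ge1$, there is a random point $z$, whose law does not depend on $J$, such that every admissible $J$ satisfies*
$$\sum_{\ell=0}^{\lfloor F(h)\rfloor}e^{\ell}\,\Pr\left[\|z-x_J\|^2\le\frac{F(h)-\ell}{h^2}V_J\right]\ge\frac1e. \tag{3}$$

**Proof.** *Construction.* Let $W_s$ be a standard Brownian motion in $\mathbb R^d$. Start from the uniform distribution $\pi^0$ on $\{1,\dots,M\}$ and solve
$$d\pi^s(i)=\pi^s(i)\langle a_i-y_s,dW_s\rangle,\qquad y_s=\sum_i\pi^s(i)a_i .$$
The coefficients are smooth, the total mass stays equal to $1$, and each coordinate is a stochastic exponential with bounded integrand. Hence $\pi^s$ exists for all $s\ge0$ and is a strictly positive probability vector.

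Choose indices $i',i''\in\{1,\dots,M\}$ and an integer $t\in\{1,\dots,h\}$ uniformly and independently. If $a_{i'}=a_{i''}$, set $z=a_{i'}$. Otherwise let $\tau$ be an exponential time, independent of $W$ and $t$, with rate
$$\kappa=\|a_{i'}-a_{i''}\|^2/(2Mh).$$
Draw $i_1,\dots,i_t$ independently from $\pi^\tau$ and set
$$z=\frac23\,y_\tau+\frac1{3t}\sum_{l=1}^ta_{i_l}.$$

Fix an admissible $J$, and write $x=x_J$ and $V=V_J$. If $V=0$, then $z=x$ with probability at least $M^{-2}$, and the last term of (3) suffices. Assume $V>0$. With probability at least $M^{-2}$, the pair $(i',i'')$ attains the diameter of $\{a_i:i\in J\}$. Condition on such a pair. Since $\mathrm{diam}^2/(2M)\le V\le\mathrm{diam}^2$,
$$\frac V{2Mh}\le\kappa\le\frac Vh. \tag{4}$$

*The localization stage.* Let $\nu$ be uniform on $J$, and put
$$\Phi_s=\sum_{i\in J}\nu(i)\ln\frac{\nu(i)}{\pi^s(i)}\ge0,\qquad D_s=\|x-y_s\|^2,\qquad\xi_s=\frac{2hD_s}{3V\sqrt{1+\Phi_s}}.$$
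Itô's formula gives
$$d\Phi_s=-\langle x-y_s,dW_s\rangle+\tfrac12(V+D_s)\,ds.$$
Define $g(\Phi)=\frac43h\sqrt{1+\Phi}+2\Phi$ and $Z_s=e^{-g(\Phi_s)}$. On $[0,\infty)$ we have $g''\le0$ and $2\le g'\le h+2$. Applying Itô's formula again, $Z_s$ has drift $\beta_sZ_s$, where
$$\beta_s=\tfrac12\big[(g'^2-g'')D_s-g'(V+D_s)\big]\ \ge\ \frac{g'V}2\Big((g'-1)\frac{D_s}V-1\Big)\ \ge\ \frac{g'V}2(\xi_s-1). \tag{5}$$
Here the derivatives are evaluated at $\Phi_s$. The drift and diffusion coefficients of $Z_s$ are bounded, so
$$\mathbb EZ_\tau=Z_0+\int_0^\infty e^{-\kappa s}\,\mathbb E[\beta_sZ_s]\,ds=Z_0+\frac{\mathbb E[\beta_\tau Z_\tau]}\kappa .$$
Equivalently, $Z_0=\mathbb E[Z_\tau(1-\beta_\tau/\kappa)]$.

By (4) and (5), the factor $1-\beta_\tau/\kappa$ is negative when $\xi_\tau>1+1/h$. It is always at most $1+(h+2)Mh\le4Mh^2$. Also $\Phi_0=\ln(M/|J|)$ is at most both $\ln(2\Lambda)$ and $\ln M$, so $Z_0\ge e^{-Ah}M^{-2}$. Therefore
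$$\mathbb E\big[Z_\tau\mathbf 1\{\xi_\tau\le1+1/h\}\big]\ge\frac{e^{-Ah}}{4M^3h^2}. \tag{6}$$

*The sampling stage.* Condition on an outcome of $\pi^\tau$ with $\xi_\tau\le1+1/h$, and put $\psi=\sqrt{1+\Phi_\tau}$. With probability $1/h$ we have $t=\lceil h/(3\psi)\rceil$. Condition on this as well.

If the $t$ indices were drawn from $\nu$, the expectation of $\|z-x\|^2$ would be $\frac49D_\tau+\frac V{9t}$. Restricting to $J^t$, changing measure to $\nu^{\otimes t}$ and applying Jensen's inequality, we obtain
$$\mathbb E\big[e^{-h^2\|z-x\|^2/V}\mid\pi^\tau,t\big]\ge\exp\Big(-t\Phi_\tau-\frac{4h^2D_\tau}{9V}-\frac{h^2}{9t}\Big).$$
The three terms in the exponent satisfy
$$t\Phi_\tau\le\frac{h\psi}3+\Phi_\tau,\qquad\frac{4h^2D_\tau}{9V}=\frac23h\psi\xi_\tau\le\frac{2h\psi}3+1+\Phi_\tau,\qquad\frac{h^2}{9t}\le\frac{h\psi}3.$$
Their sum is at most $g(\Phi_\tau)+1$, so the conditional expectation is at least $Z_\tau/e$.

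*Conclusion.* Let $Y=h^2\|z-x\|^2/V$. Using (6) and removing all conditioning,
$$\mathbb Ee^{-Y}\ge\frac{e^{-Ah}}{4eM^5h^3}\ge2e^{-F(h)}.$$
Hence $\mathbb E[e^{F(h)-Y}\mathbf 1\{Y\le F(h)\}]\ge1$. When $Y\le F(h)$, the integer $\ell=\lfloor F(h)-Y\rfloor$ satisfies $Y\le F(h)-\ell$ and $e^\ell\ge e^{F(h)-Y-1}$. This proves (3). □

**Lemma 8.** *The cover $\mathcal K$ in step 5 exists, and $\sum_{(c,\ell)\in\mathcal K}e^{-\ell}\le(k/\epsilon)^{O(1)}$.*

**Proof.** Let $Q_h$ be the law of the point of Lemma 7 for a uniformly chosen seed of $\Omega$. Fix $x\in S$. For at least a fraction $p$ of these seeds, step 2 supplies a set $J$ for which the event in the $\ell$-th term of (3) implies $z\in\mathcal B(x,h,\ell)$. Thus
$$\sum_{\ell=0}^{\lfloor F(h)\rfloor}e^\ell\,Q_h(\mathcal B(x,h,\ell))\ge p/e.$$
Give the codeword $(c,\ell)$ the fractional weight $\frac ep\,e^{\ell}\sum_{h=1}^HQ_h(\phi^{-1}(c))$, with $\phi$ from Lemma 2. Then every pair $(x,h)$ is covered with total weight at least $1$. The total price is at most $\frac epH(F(H)+1)$. By Lemma 6, $\ln(|S|H)=(k/\epsilon)^{O(1)}$, so Theorem 2 gives the claim. □

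### 5.3. Analysis of the Approximation Ratio

**Lemma 9.** *Let $\theta_1,\dots,\theta_k\ge0$ have sum at most $1$. For $j\le k$ and $h\le H$, let $0\le\ell_{jh}\le F(h)$ and $e_{jh}=(F(h)-\ell_{jh})/h^2$. Then there are $h_1,\dots,h_k$ such that*
$$\sum_j\theta_je_{jh_j}\le\epsilon_1,\qquad\sum_j\ell_{jh_j}\le\mathcal L.$$

**Proof.** Consider the linear program that minimizes $\sum_{j,h}\ell_{jh}z_{jh}$ subject to
$$z\ge0,\qquad\sum_hz_{jh}=1\ \text{ for each } j,\qquad\sum_{j,h}\theta_je_{jh}z_{jh}\le\epsilon_1.$$
Its Lagrangian dual maximizes, over $\lambda\ge0$, the concave function
$$G(\lambda)=\sum_j\min_h(\ell_{jh}+\lambda\theta_je_{jh})-\lambda\epsilon_1.$$
For $\lambda\le H^2$, take $h=\max(1,\lceil\sqrt{\lambda\theta_j}\rceil)$ in the $j$-th term. This bounds the term by $F(h)\le A\sqrt{\lambda\theta_j}+E_0$. By Cauchy–Schwarz,
$$G(\lambda)\le A\sqrt{k\lambda}+kE_0-\lambda\epsilon_1\le\frac{A^2k}{4\epsilon_1}+kE_0.$$
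By (1), $G(H^2)<0\le G(0)$. Concavity then makes $G$ negative for all $\lambda\ge H^2$. By duality, the program is feasible and has value at most $A^2k/(4\epsilon_1)+kE_0$.

A basic optimal solution has at most $k+1$ positive variables. So at most one $j$ is split, and it is split between two values of $h$. Choose the value with the smaller $e_{jh}$. This preserves feasibility and adds at most $F(H)$ to the objective. □

**Proof of Lemma 3.** Write $V_j=V(\mathcal X_j)$ and $\Sigma=\sum_j|\mathcal X_j|V_j$. Since $k\omega\le\eta\cdot\mathrm{opt}$, Lemma 1 gives
$$\Sigma\le(1+3\eta)(1+2\eta)\,\mathrm{cost}(\mathbb X).$$
Let $\theta_j=|\mathcal X_j|V_j/\Sigma$, or $\theta_j=0$ if $\Sigma=0$.

Take $x_j\in S$ from Lemma 6, and let $(c_{jh},\ell_{jh})\in\mathcal K$ cover $(x_j,h)$. With $e_{jh}$ as in Lemma 9,
$$\|c_{jh}-c(\mathcal X_j)\|\le(1+\eta)\sqrt{V_j}\,\big(\sqrt{e_{jh}}+7\delta\big).$$
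Choose $h_1,\dots,h_k$ by Lemma 9 and set $c_j=c_{jh_j}$. This tuple belongs to $U$. By Minkowski's inequality,
$$\begin{aligned}\sum_j|\mathcal X_j|\,\|c_j-c(\mathcal X_j)\|^2&\le(1+\eta)^2\,\Sigma\,(\sqrt{\epsilon_1}+7\delta)^2\\&\le(1+\eta)^2(1+3\eta)(1+2\eta)(1-4\eta)^2\,\epsilon\cdot\mathrm{cost}(\mathbb X).\end{aligned}$$
The coefficient of $\epsilon\cdot\mathrm{cost}(\mathbb X)$ is at most $e^{7\eta-8\eta}<1$. Lemma 1 completes the proof. □

### 5.4. Collection Size and Time Complexity Analysis

**Lemma 10.** *The number of codeword sequences in step 6 is at most $2^{O(k/\epsilon)}k^{(4/9+12\eta)k/\epsilon+O(k)}$.*

**Proof.** Each such sequence has $\prod_je^{-\ell_j}\ge e^{-\mathcal L}$. By Lemma 8, their number is at most
$$e^{\mathcal L}\Big(\sum_{(c,\ell)\in\mathcal K}e^{-\ell}\Big)^k\le e^{\mathcal L}(k/\epsilon)^{O(k)}.$$
In (2), we have $A^2/4=\frac49\ln k+O(1)$ and $F(H)=O(\sqrt k\ln k/\epsilon)=O(k/\epsilon)$. Also $k\ln(k/\epsilon)\le k\ln k+k/\epsilon$. Finally, $\frac49(1-11\eta)^{-2}\le\frac49+12\eta$ for $\eta\le1/100$. □

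**Lemma 11.** *Steps 1–5 take time $\mathrm{poly}(n,d)\,k^{O(1/\epsilon)}$ in the deterministic version and $O(ndk)+d\,k^{O(1/\epsilon)}$ in the randomized version. Step 6 takes time $O(kd)$ per codeword sequence.*

**Proof.** Given $B$, the residuals, the thresholds and the prime are found in time $O(ndk)+(k/\epsilon)^{O(1)}$. One array of $P$ indices describes all the tables, and an entry is evaluated in time $O(d)$ when it is needed.

There are $|\Omega|\,k^{O(1/\epsilon)}$ admissible means, so steps 1–3 take additional time $d\,|\Omega|^2k^{O(1/\epsilon)}$. Here $|\Omega|\le n^2(k/\epsilon)^{O(1)}$ in the deterministic version, and $|\Omega|\le(k/\epsilon)^{O(1)}$ in the randomized version. By Lemma 6, the numbers of balls and codewords are $k^{O(1/\epsilon)}$. Steps 4 and 5, including sorting $\mathcal K$ by length, therefore take time $d\,k^{O(1/\epsilon)}$.

For step 6, use depth-first search. Extend a prefix only if it can be completed within the budget by copies of a shortest codeword. Every visited node then leads to an output. □

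Combining Lemmas 3, 5, 10 and 11, with $12\eta\le\gamma-4/9$, gives the main theorem.

**Theorem 3.** *Fix $\gamma>4/9$. For every set $\mathcal X$ of $n$ random variables in $\mathbb R^d$, every $k\ge2$ and every $\epsilon\in(0,1]$, **codeMeans** outputs a collection $U$ of at most*
$$\mathsf N=2^{O(k/\epsilon)}\,k^{\gamma k/\epsilon+O(k)}$$
*candidate sets. The hidden constants depend only on $\gamma$.*

1. *The deterministic version takes time $\mathrm{poly}(n,d)\,k^{O(1/\epsilon)}+O(kd\,\mathsf N)$. Its output contains a $(1+\epsilon)$-approximation for every partition of $\mathcal X$, and hence for the optimal partition under every feasible list of constraints.*
2. *The randomized version takes time $O(ndk)+d\,k^{O(1/\epsilon)}+O(kd\,\mathsf N)$. For each fixed partition, its output contains a $(1+\epsilon)$-approximation with probability at least $0.98$.*

### 5.5. Lower Bound on the Collection Size

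As in [2], we construct a distribution on partitions that no single candidate serves often. The counting step is a sphere-covering argument.

**Theorem 4.** *Fix $\gamma'<1/e$. There are $k_0$ and $\epsilon_0>0$ such that the following holds for all $k\ge k_0$ and $\epsilon\le\epsilon_0$. There are a set $\mathcal X$ and a distribution on its partitions for which any fixed $k$ centers are a $(1+\epsilon)$-approximation with probability at most $k^{-\gamma'k/\epsilon}$.*

*Consequently, an algorithm that does not read the constraints, and succeeds on each partition with probability at least $12^{-k}$, needs collections of size at least $12^{-k}k^{\gamma'k/\epsilon}$.*

**Proof.** Fix a small constant $\sigma>0$. We take $k$ large and $\epsilon$ small in terms of $\sigma$, and all hidden constants below are absolute. Put
$$d=\lfloor2\ln k/(e\epsilon)\rfloor,\qquad T^2=2(1-\sigma)\ln k.$$
On the sphere of radius $\sqrt d$, let $q$ be the normalized measure of a cap $\{a:\langle a,\theta\rangle\ge T\}$, where $\|\theta\|=1$. A coordinate of a uniform point has density $c_d(1-u^2/d)^{(d-3)/2}$, with $c_d\to(2\pi)^{-1/2}$. Integrating over $[T,T+1]$ and using $T^2/d\to0$ gives $q\ge e^{-(1+o(1))T^2/2}$. Hence $kq\to\infty$. The even moments of a coordinate are at most those of a standard Gaussian, so $\mathbb Ee^{T\langle a,\theta\rangle}\le e^{T^2/2}$.

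By the uniform law of large numbers, there is a finite subset of the sphere whose uniform measure $\pi$ satisfies, for all unit vectors $\theta$,
$$\pi\{a:\langle a,\theta\rangle\ge T\}\ge(1-\sigma)q,\qquad\int e^{T\langle a,\theta\rangle}d\pi(a)\le2e^{T^2/2}. \tag{7}$$
For each point $a$ of this subset, put $k!$ variables with law $N(a,I/d)$ in $\mathcal X$. Let $n_0$ be the total number of these variables. Add one extra variable with law $N(0,I/d)$. Comparison with the origin as a center shows that every partition costs at most $n_0(d+2)$.

*The random partition.* Choose independent uniform unit vectors $\theta_1,\dots,\theta_{k-1}$, with caps $C_1,\dots,C_{k-1}$. Let $N_a$ be the number of caps containing $a$. Divide the variables with mean $a$ equally among the corresponding $N_a$ clusters. The variables with $N_a=0$ and the extra variable form $\mathcal X_k$. By (7), all clusters are nonempty.

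For $j<k$, put $p_j=|\mathcal X_j|/n_0=\int_{C_j}N_a^{-1}d\pi(a)$. Each $N_a$ is binomial with parameters $k-1$ and $q$, so
$$\mathbb E\sum_{j<k}\Big|p_j-\frac{\pi(C_j)}{(k-1)q}\Big|\le\mathbb E\int\Big|1-\frac{N_a}{(k-1)q}\Big|\,d\pi(a)\le\frac1{\sqrt{(k-1)q}}.$$
Thus the event $\mathcal E$ that this sum is at most $\sigma^2$ has probability at least $1/2$. Our distribution is the law of the partition conditioned on $\mathcal E$. On $\mathcal E$, the set $\mathcal G=\{j<k:p_j\ge(1-2\sigma)/k\}$ has at least $(1-2\sigma)k$ elements.

For $j\in\mathcal G$, Jensen's inequality and (7) give $p_je^{T\|c(\mathcal X_j)\|}\le2e^{T^2/2}$. Hence $\|c(\mathcal X_j)\|\le T/2+\ln(4k)/T\le(1+\sigma)T$. Since $\langle c(\mathcal X_j),\theta_j\rangle\ge T$, it follows that
$$\|c(\mathcal X_j)-T\theta_j\|^2\le3\sigma T^2. \tag{8}$$

*The probability of success.* Suppose that $\mathcal E$ holds and that $c_1,\dots,c_k$, in this order, are a $(1+\epsilon)$-approximation. By Lemma 1, $\sum_{j\in\mathcal G}p_j\|c_j-c(\mathcal X_j)\|^2\le\epsilon(d+2)$. Together with (8), this gives
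$$\frac1{|\mathcal G|}\sum_{j\in\mathcal G}\|\theta_j-c_j/T\|^2\le\varrho, \tag{9}$$
where $\varrho=e^{-1}+O(\sqrt\sigma)<1$ depends only on $\sigma$.

Now fix an index set $\mathcal G$ and an ordering of the centers, and drop the conditioning. Newton's shell theorem gives $\mathbb E\|\theta_j-z\|^{2-d}\le1$ for every $z\in\mathbb R^d$. By the AM–GM inequality, (9) implies
$$\prod_{j\in\mathcal G}\|\theta_j-c_j/T\|^{2-d}\ge\varrho^{-(d-2)|\mathcal G|/2}.$$
By independence and Markov's inequality, (9) has probability at most $\varrho^{(d-2)|\mathcal G|/2}$.

Summing over index sets and orderings, and then conditioning on $\mathcal E$, bounds the probability of success by
$$2\cdot2^kk!\,\varrho^{(d-2)(1-2\sigma)k/2}\le\exp\Big(-\big(1-O(\sqrt\sigma)-O(\epsilon)\big)\frac{k\ln k}{e\epsilon}\Big).$$
For small enough $\sigma$ and $\epsilon$, this is at most $k^{-\gamma'k/\epsilon}$. The last assertion follows by a union bound over the collection. □

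## 6. Conclusions

The candidate sets for the uncertain constrained $k$-means problem can be generated deterministically, once for all constraints. Their optimal number lies between $k^{(1/e-o(1))k/\epsilon}$ and $k^{(4/9+o(1))k/\epsilon}$. As in [1–5], turning the candidates into a feasible clustering requires an assignment procedure for the constraints at hand.

Two questions remain open. We have not determined the exact constant between $1/e$ and $4/9$. Since Lemma 7 is used only as an existence statement, even a nonconstructive reduction of the coefficient $4/3$ in $A$ would improve the algorithm. Also, the deterministic version is polynomial in $n$, and we have obtained linear time only for the randomized version.
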